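# Entrainment and Convergence without Observability in Two Classes of Cooperative Tridiagonal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss and Margaliot (2018) showed that a periodic cooperative tridiagonal system on a compact convex set entrains if it is observable, in a suitable sense, from an end of the chain. For $C^\infty$ vector fields this condition cannot be deleted. We show that it can be deleted in two settings. First, a periodic system that is analytic in the state entrains if every link of the chain is either strictly cooperative in both directions or one-way. More generally, analytic periodic cascades of strongly cooperative tridiagonal systems entrain. Second, if a cooperative tridiagonal system is time-invariant, Lipschitz and semialgebraic, then every solution converges to an equilibrium, however the couplings degenerate. The periodic solutions or equilibria need not be isolated. Every state variable is eventually monotone, when sampled once per period in the first setting.

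## I. Introduction

Let $\mathbb M$ [$\mathbb M^+$] be the set of square tridiagonal matrices with nonnegative [positive] super- and sub-diagonal entries. Consider the system

$$\dot x=f(t,x),\qquad f(t+T,x)=f(t,x),\tag{1}$$

on a compact, convex, forward invariant set $\Omega\subset\mathbb R^n$, and let $J:=\partial f/\partial x$. The system is *cooperative tridiagonal* if $J$ takes values in $\mathbb M$. It *entrains* if every solution in $\Omega$ converges to a $T$-periodic solution.

For $J\in\mathbb M^+$, Smillie [1] proved convergence to an equilibrium in the time-invariant case, and Smith [2] proved entrainment. Margaliot and Sontag [3] connected both results to the linear theory of Schwarz [4]. Weiss and Margaliot [5] allowed $J\in\mathbb M$, at the price of an observability-type condition: for each nontrivial solution $z$ of the variational equation, $z_1$ or $z_n$ has only isolated zeros. A later discrete-time extension [6] again requires irreducible coupling.

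These proofs share two steps. Counting sign variations shows that an end variable converges, and observability then carries convergence into the chain. Without the second step the conclusion can fail.

**Example 1.** Let $g(s):=e^{-1/s}$ and $h(s):=g(s)(2+\cos(1/s))$ for $s>0$, and let both vanish for $s\le0$. Both functions are $C^\infty$ and nondecreasing. Hence

$$\dot x_1=-x_1^2g(x_1),\qquad \dot x_2=(1-x_2^2)\big(h(x_1)-2g(-x_3)\big),\qquad \dot x_3=x_3^2g(-x_3)$$

is cooperative tridiagonal on the invariant box $[0,1]\times[-1,1]\times[-1,0]$. For $t\ge e$ it has the nonconvergent solution $x_1=-x_3=1/\log t$, $x_2=\tanh(\sin\log t)$. □

The middle variable integrates the difference of two decaying signals whose order is reversed infinitely often. To exclude this, it is not enough to know that each signal converges. One must be able to compare signals produced in different parts of the chain. We establish such comparisons and obtain two results that need no observability.

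- **Periodic systems (Thm. 1).** Suppose that $f$ is analytic in $x$ and $J$ is tridiagonal. If, for each $i$, the entries $J_{i,i+1}$ and $J_{i+1,i}$ are both positive or one of them vanishes identically, then (1) entrains.
- **Time-invariant systems (Thm. 2).** Suppose that $\Omega$ is semialgebraic with nonempty interior, and that $f$ is Lipschitz and semialgebraic. Then $J\in\mathbb M$ alone implies convergence. This covers polynomial, rational and piecewise affine models on polytopes.

Example 1 shows that $C^\infty$ smoothness is not enough in either result. Corollary 1 combines Thm. 1 with partial observability and contains the main theorem of [5].

Zhao [7] studied asymptotically periodic, strongly cooperative tridiagonal systems by excluding cycles of fixed points. Chen and Poláčik [8] showed, for the parabolic analogue, that chain recurrent points are fixed. Such arguments do not exclude the drift along a continuum of fixed points seen in Example 1. Non-oscillation is known for time-invariant cascades of scalar analytic equations [9] and for disconjugate linear equations over Hardy fields [10, §7.4]. For nonlinear systems of low dimension see [11]. The results here are nonlinear and hold in every dimension.

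Section II collects the tools. Section III states and proves the results, and Section IV describes what remains open.

## II. Preliminaries

A function or sequence has an *eventual sign* if it is eventually positive, eventually negative, or eventually zero.

### A. Sign variations

Let $s^-(z)$ be the number of sign changes in $z\in\mathbb R^d$ after deleting its zero entries. Let $s^+(z)$ be the largest number obtainable by assigning signs to those entries. The function $s^-$ is lower semicontinuous and $s^+$ is upper semicontinuous. If $z\ne0$ and $s^-(z)=s^+(z)$, then $z_1\neq0$.

A matrix is TN [TP] if all its minors are nonnegative [positive]. A TP matrix $M$ satisfies

$$s^+(Mz)\le s^-(z)\qquad(z\ne0).\tag{2}$$

Its eigenvalues satisfy $\lambda_1>\dots>\lambda_d>0$, and an eigenvector for $\lambda_j$ has $s^-=s^+=j-1$ [12].

Consider $\dot z=A(t)z$, with $A$ measurable and locally bounded. If $A(t)\in\mathbb M$, the forward transition matrices are TN and nonsingular. If $A$ is continuous and $A(t)\in\mathbb M^+$, they are TP [3], [4].

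**Lemma 1** ([4]; see also [5]). *In the first case $z_1$ and $z_d$ have eventual signs. In the second case, if $z\ne0$, then $z_1$ has at most $d-1$ zeros.*

Indeed, $s^+(z(t))$ is nonincreasing. It drops whenever $z_1$ or $z_d$ passes from zero to a nonzero value, and in the second case it drops after every zero of $z_1$.

### B. Asymptotically constant recurrences

*Poincaré's theorem* [13] states that if $0\neq z_{k+1}=M_kz_k$ and $M_k$ converges to a matrix with distinct positive eigenvalues, then the line through $z_k$ converges to an eigenline.

Now consider

$$w_{k+q}+\sum_{i<q}c_{i,k}w_{k+i}=R_k,\tag{3}$$

where the coefficients converge and the limiting characteristic polynomial has distinct positive roots. *Perron's theorem* [14, Ch. 8] gives, for each root $\lambda$, a solution $h$ of the homogeneous equation for large $k$ with $h_{k+1}/h_k\to\lambda$.

**Lemma 2.** *If $R$ in (3) has an eventual sign, then so does $w$.*

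*Proof.* We use induction on $q$, the case $q=0$ being trivial. Put $\tilde w_k:=w_{k+1}-(h_{k+1}/h_k)w_k$. Division of difference operators shows that $\tilde w$ satisfies an equation of the same kind, of order $q-1$ and with the same $R$. So $\tilde w$ has an eventual sign. Since $h_{k+1}/h_k>0$, the sequence $\operatorname{sgn}w_k$ is eventually monotone. □

### C. Definable sets

*Definable* means globally subanalytic. This o-minimal class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. We freely use $C^1$ cell decomposition, dimension theory and definable choice [15], together with two further facts.

**(D1)** A definable family of subsets of $\mathbb R^d$ of dimension at most $m$ is a finite union of a family of smaller dimension and families of graphs. The graphs are of $C^1$ maps with uniformly bounded derivative, defined on open subsets of coordinate $m$-planes. (Partition according to the coordinate projection with the largest Jacobian on the tangent plane, and apply cell decomposition.)

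**(D2)** *Preparation theorem* [16]. Let $b(x,s)$ be definable, with $s\in\mathbb R$, and let $\varepsilon>0$. There is a finite definable partition such that, on each piece,
$$b=a(x)|s-\theta(x)|^{\alpha}U(x,s),$$
with $a,\theta$ definable, $\alpha\in\mathbb Q$ and $|U-1|<\varepsilon$.

**Definition 1.** A sequence is *tame* if, for every definable set, it is eventually inside or eventually outside that set.

A definable function of a tame sequence has an eventual sign and a limit in $[-\infty,\infty]$.

### D. Hardy fields

A *Hardy field* is a field of germs of functions at $t=+\infty$ that is closed under differentiation. Its elements have eventual signs and are eventually monotone.

By [17], the field of differentially algebraic transseries is isomorphic to a Hardy field $K\supset\mathbb R(t)$. We fix this $K$. It is Liouville closed, $\omega$-free and newtonian [18, Ch. 16], and it has the following properties.

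**(K1)** $K$ is real closed, and closed under $\exp$, $\log$ and integration.

**(K2)** If $V,W\in K$ tend to $+\infty$, then some iterated exponential of $V$ exceeds $W$.

A *cut* $\mathfrak c$ is a partition of $K$ into a lower and an upper set. Monotone bijections act on cuts in the obvious way. A cut is *proper* if both sets are nonempty, the lower has no maximum, and the upper has no minimum. A *bracket* of $\mathfrak c$ is an interval $[h^-,h^+]$ with $h^\pm\in K$ and $h^-<\mathfrak c<h^+$.

A proper cut is *exponential* if $\mathfrak c=a\pm\exp\mathfrak l$, where $a\in K$ and the cut $\mathfrak l$ is invariant under adding real constants. Otherwise it is *immediate*.

**(K3)** Let $\mathfrak c$ be immediate, and let $Q_\alpha$ be finitely many nonzero differential polynomials over $K$. Then there are a bracket $[a-\mathfrak m,a+\mathfrak m]$ of $\mathfrak c$ and a positive, nonintegrable $\phi\in K$ with the following property. Put $\delta:=\phi^{-1}d/dt$ and write $Q_\alpha(a+\mathfrak m\theta)$ as a polynomial in $\theta,\delta\theta,\delta^2\theta,\dots$. Then $Q_\alpha(a)\ne0$, and all other coefficients are $o(Q_\alpha(a))$.

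Here is how (K3) follows from [18]. Let $\ell$ realize $\mathfrak c$ in an ordered field extension. For every $a\in K$ the cut $|\mathfrak c-a|$ is not invariant under doubling, so $\ell-a$ is asymptotic to an element of $K$. Thus $\ell$ has no best approximation in $K$. By [18, Thm. 14.0.2], $K$ is asymptotically differentially algebraically maximal, so [18, Lemma 11.4.8] gives $Z(K,\ell)=\emptyset$. Hence $\prod_\alpha Q_\alpha(a+\mathfrak m\theta)$ has Newton degree zero for some $a$ and some $\mathfrak m>|\ell-a|$. So does each factor, which is (K3).

## III. Main results

### A. Entrainment in analytic systems

We impose two conditions on (1).

**Assumption 1.** There is a convex neighborhood $U\subset\mathbb C^n$ of $\Omega$ such that $f$ is continuous on $\mathbb R\times U$, holomorphic in $x$, and real for real $x$.

**Assumption 2.** The variables can be grouped into blocks $x^1,\dots,x^\kappa$ so that $\dot x^j=f^j(t,x^1,\dots,x^j)$ and $\partial f^j/\partial x^j\in\mathbb M^+$ on $\mathbb R\times\Omega$.

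There is no condition on the couplings between blocks, and the $\mathbb M^+$ condition is vacuous for a scalar block.

**Theorem 1.** *Under Assumptions 1 and 2, every solution of (1) in $\Omega$ converges to a $T$-periodic solution. Moreover, the sequence $x(kT)$ is tame. In particular, each $x_i(kT)$ is eventually monotone, and $\sum_k|x((k+1)T)-x(kT)|<\infty$.*

**Remark 1.** Let $J$ be tridiagonal on $\mathbb R\times U$. Suppose that, for each $i$, either $J_{i,i+1}$ and $J_{i+1,i}$ are both positive on $\mathbb R\times\Omega$, or one of them vanishes identically. Cut the chain at the links of the second kind. An oriented path has no directed cycle, so the resulting blocks can be ordered as in Assumption 2.

If $J_{i,i+1}\equiv J_{l+1,l}\equiv0$ for some $i<l$, then the variational equation has nontrivial solutions with $z_1\equiv z_n\equiv0$. The theorem of [5] does not apply to such a chain.

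The proof is by induction over the blocks. Fix $j$, and put $u:=(x^1,\dots,x^{j-1})$ and $v:=x^j\in\mathbb R^d$. These variables form a closed system on the projection of $\Omega$, which we again call $\Omega$. Its Poincaré map
$$\mathcal P(u,v)=(\mathcal P_0(u),Q(u,v))$$
is an analytic diffeomorphism onto its image. Let $(u_k,v_k)$ be an orbit in $\Omega$. We need two lemmas.

**Lemma 3.** *If $u_k$ is tame, then $v_k$ converges.*

Steps 1–3 of the proof are in the spirit of [7], [8]. Tameness is needed in Step 4 to exclude drift.

*Proof of Lemma 3.* Being tame and bounded, $u_k$ has a limit $u^*$, which generates a $T$-periodic solution $u^*(t)$. Let $Q_*:=Q(u^*,\cdot)$, and let $L$ be the limit set of $v_k$. Then $Q_*(L)=L$ and $L$ is internally chain transitive [19]. Consequently,

$$\text{no nonempty, relatively open }O\subsetneq L\text{ satisfies }Q_*(\overline O)\subset O.\tag{4}$$

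Suppose that $L$ is not a singleton.

*Step 1: orbits in $L$.* Solutions of $\dot v=f^j(t,u^*(t),v)$ through $L$ exist for all $t\in\mathbb R$, and their differences solve linear systems in $\mathbb M^+$. By Lemma 1, the first coordinates of two distinct solutions agree at most $d-1$ times. So an invariant subset of $L$ with constant first coordinate is a singleton. In particular, the first coordinate separates fixed points.

Comparing $v(t+T)$ with $v(t)$ shows that the first coordinate of every orbit in $L$ is monotone for large $|k|$. Hence every such orbit converges to fixed points as $k\to\pm\infty$.

*Step 2: every fixed point $p\in L$ lies on an arc of fixed points.* Let $Q_\mu$ be the Poincaré map of $\dot v=f^j(t,u^*(t),v)+\mu e_d$, where $e_d$ is the last unit vector. We claim that
$$(v,\mu)\mapsto(Q_\mu(v)-v,\;v_1)$$
has an invertible derivative at $(p,0)$. A kernel vector gives a $T$-periodic solution $z$ of a $(d+1)$-dimensional system in $\mathbb M$ with positive super-diagonal, such that $z_1(0)=0$. Lemma 1 gives $z_1\equiv0$, and then successively $z_2\equiv\dots\equiv z_{d+1}\equiv0$.

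Thus there is an analytic curve $(\xi^c,\mu^c)$ through $(p,0)$, defined for $c$ near $p_1$, with $Q_{\mu^c}(\xi^c)=\xi^c$ and $\xi^c_1=c$. For these $c$, the corresponding periodic solutions stay in a convex neighborhood of $\Omega$ on which $\partial f^j/\partial v\in\mathbb M^+$.

Suppose that $\mu^c\neq0$. For $a\in L$ put $z(a):=(a-\xi^c,-\mu^c)\in\mathbb R^{d+1}$. Along solutions this vector obeys a system in $\mathbb M^+$, because its constant last entry satisfies
$$\dot z_{d+1}=z_d-(z_d/z_{d+1})z_{d+1}.$$
By (2), $s^+(z(Q_*a))\le s^-(z(a))$. Apply (4) to the open sets $\{a:s^+(z(a))\le i\}$. It follows that $s^+(z(a))$ is constant on $L$, and then that $s^-(z(a))$ equals the same constant. So $a_1-c$ is nonzero and has the same sign for all $a\in L$.

If $\mu^c\not\equiv0$, then by analyticity this holds for all $c\ne p_1$ near $p_1$. Then $a_1=p_1$ on $L$, contrary to Step 1. Therefore $\mu^c\equiv0$.

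*Step 3: $L$ consists of fixed points.* By Step 2, at each fixed point $p\in L$ the TP matrix $DQ_*(p)$ has an eigenvalue $\lambda_{\iota(p)}=1$. The index $\iota$ is locally constant.

Let $a_k$ be a nonconstant orbit in $L$, with limits $p^\pm$ as $k\to\pm\infty$. The increments $\Delta_k:=a_{k+1}-a_k$ satisfy $\Delta_{k+1}=M_k\Delta_k$, where $M_k$ is TP and tends to $DQ_*(p^\pm)$. By Poincaré's theorem, their directions converge to an eigenline at each end. Let $c_k$ be the first coordinate of $a_k$. Using the arc through $p^\pm$,
$$\Delta_k=\big(DQ_*(p^\pm)-I+o(1)\big)(a_k-\xi^{c_k}).$$
The last vector has first entry zero, and $DQ_*(p^\pm)-I$ is injective on such vectors. So the limiting eigenline lies in the range of $DQ_*(p^\pm)-I$, and its eigenvalue is not $1$.

Since $\Delta_k\to0$ at both ends, this eigenvalue is below $1$ at $p^+$ and above $1$ at $p^-$. By (2), $\iota(p^+)<\iota(p^-)$.

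Let $F$ be the compact set of fixed points in $L$ where $\iota$ is least. A small closed neighborhood of $F$ in $L$ contains the backward orbit of no point outside $F$. Thus $F$ is an attractor [20, Ch. 3], and (4) gives $F=L$.

*Step 4: there is no drift.* Let $y_k$ be the first coordinate of $v_k$. By Steps 1 and 3, $\gamma_k:=y_{k+1}-y_k\to0$, and the limit set of $y_k$ is a nondegenerate interval. Choose $p\in L$ with $p_1$ interior to this interval. If $k$ is large and $y_k$ is near $p_1$, then $v_k$ is near $p$.

No eigenvector of $DQ_*(p)$ has first entry zero. Hence $u$ and $d$ consecutive values of $y$ are analytic coordinates near $(u^*,p)$. In these coordinates,
$$y_{k+d}=H(u_k,y_k,\dots,y_{k+d-1})$$
with $H$ analytic. Write the characteristic polynomial of $DQ_*(p)$ as $(\lambda-1)\chi(\lambda)$, and put $R(u,c):=H(u,c,\dots,c)-c$. The mean value theorem gives

$$R(u_k,y_k)=\sum_{i<d}c_{i,k}\gamma_{k+i}.\tag{5}$$

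For any $\varepsilon>0$, the $c_{i,k}$ are within $\varepsilon$ of the coefficients of $\chi$ when $k$ is large and $y_k$ is near enough to $p_1$.

Let $\sigma$ denote the shift. As $\chi$ has no root on the unit circle, $\chi(\sigma)$ has an inverse on $\ell^1(\mathbb Z)$, of norm $C$, say. Take $\varepsilon:=1/(2Cd)$.

By cell decomposition and tameness, the sign of $R(u_k,\cdot)$ can change only at finitely many points, and these converge as $k\to\infty$. So there is a nondegenerate closed interval $I$, as near to $p_1$ as we wish, on which $R(u_k,\cdot)$ has one fixed sign for all large $k$. Assume that it is nonnegative; the other case is symmetric.

The sequence $y_k$ traverses $I$ infinitely often in each direction. Consider a late traversal, with $y_k\in I$ for $k_1\le k<k_2$. Set $\gamma_k$ and $R_k:=R(u_k,y_k)$ to zero outside this range. By (5),
$$\|\chi(\sigma)\gamma-R\|_1\le d\varepsilon\|\gamma\|_1+o(1).$$
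Hence $\|\gamma\|_1\le2C\|R\|_1+o(1)$, and so $\|\chi(\sigma)\gamma-R\|_1\le\sum_kR_k+o(1)$. Summing over $k$ gives
$$\chi(1)(y_{k_2}-y_{k_1})\ge-o(1).$$
Since $\chi(1)\ne0$, this excludes one direction of traversal, a contradiction. □

Convergence alone would not let the induction continue, as Example 1 shows. The next lemma restores tameness.

**Lemma 4.** *If $u_k$ is tame and $v_k$ converges, then $(u_k,v_k)$ is tame.*

*Proof of Lemma 4.* Let $(u^*,v^*)$ be the limit. The matrix $A:=D_vQ(u^*,v^*)$ is TP, so its eigenvalues are distinct and positive. Restrict $\mathcal P$ to a small box about the limit, where it is definable and bi-Lipschitz.

Sets and functions below depend definably on the parameter $u$, which equals $u_k$ at step $k$. Dimension, closure and boundary are taken for fixed $u$.

*Step 1: gauges.* Let $\mathcal L$ be the space of sequences $\varphi(u_k,v_k)$, where $\varphi$ is definable and Lipschitz in $v$, uniformly in $u$. For definable $Z\subset\mathbb R^d$, it contains
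$$\rho^Z_k:=\min\{1,\operatorname{dist}(v_k,Z)\}.$$
Call $\rho\in\mathcal L$ a *gauge* if it is eventually positive and $\varphi/\rho$ has a limit in $[-\infty,\infty]$ for every $\varphi\in\mathcal L$. The constant $1=\rho^\emptyset$ is a gauge, since $\varphi(u_k,v_k)=\varphi(u_k,v^*)+o(1)$. Also,

$$\text{if }\rho\text{ is a gauge, }\psi\in\mathcal L\text{ and }\lim\psi/\rho>0,\text{ then }\psi\text{ is a gauge.}\tag{6}$$

Indeed, if $\liminf\varphi/\psi<c<\limsup\varphi/\psi$, then $(\varphi-c\psi)/\rho$ has no limit. By (6), the minimum of two gauges is a gauge.

Choose $Z$ of least dimension $m$ such that $\rho:=\rho^Z$ is not a gauge. This is possible because $\rho^{\mathbb R^d}=0$. By (D1), we may write $v=(s,r)\in\mathbb R^m\times\mathbb R^q$ and assume that $Z$ is a graph $r=g(u,s)$ over an open set $C$, with $D_sg$ bounded.

Call a sequence *small* if it is $o(\rho^{Z'})$ for every definable $Z'$ with $\dim Z'<m$. By (6), $\rho$ is small. Shifts of small sequences are small, because $\mathcal P^{\pm1}$ preserve dimension and distort distances boundedly.

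*Step 2: the variables along $Z$.* Let $S\subset\mathbb R^m$ be definable with $\dim S<m$. Let $Z'$ be the union of $\overline Z\setminus Z$ and the part of $Z$ over $S$, so that $\dim Z'<m$.

For large $k$, a point of $\overline Z$ nearest to $v_k$ is at distance at least $\rho_k^{Z'}/2$ from $Z'$. Segments issuing from its projection lift to curves in $Z$ of comparable length, for as long as they stay in $C$. Therefore, for some $c>0$ and all large $k$,

$$\text{the ball of radius }c\rho^{Z'}_k\text{ about }s_k\text{ lies in }C\setminus S.\tag{7}$$

Moreover, $\zeta_k:=r_k-g(u_k,s_k)$ satisfies $\rho_k\le|\zeta_k|=O(\rho_k)$.

Now let $S\subset\mathbb R^m$ be any definable set. By (6) and (7), $\min\{1,\operatorname{dist}(s_k,\partial S)\}$ is a gauge. The ratio of $\min\{1,\operatorname{dist}(s_k,S)\}$ to this gauge is $0$ if $s_k\in S$ and $1$ otherwise. Hence $(u_k,s_k)$ is tame.

If $q=0$, or if $\zeta$ is eventually zero, this proves the lemma. Assume otherwise. We will reach a contradiction by showing that $\rho$ is a gauge.

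Let $E$ be the set of sequences $b(u_k,s_k)$ with $b$ definable. We claim that

$$b(u_k,s_k')=(1+o(1))\,b(u_k,s_k)\quad\text{whenever }s'_k-s_k\text{ is small}.\tag{8}$$

Apply (D2) in each coordinate of $s$. Let $S$ be the union of the boundaries of the pieces and the graphs of the functions $\theta$. By (7), $|s_k'-s_k|=o(\operatorname{dist}(s_k,S))$. Changing one coordinate at a time therefore multiplies $b$ by $1+O(\varepsilon)+o(1)$. As $\varepsilon$ is arbitrary, (8) follows.

Since $s'$ is arbitrary, (8) is uniform on balls of small radius. By (7), $b$ is $C^1$ in $s$ on such balls for large $k$, and (8) applies to its partial derivatives too. It follows that

$$D_sb(u_k,s_k)\to0\quad\text{if }b\in E\text{ is small}.\tag{9}$$

To see this, suppose first that $b$ is eventually zero. Then it vanishes near $s_k$, by (7). Otherwise, increase the $i$th coordinate of $s_k$ by $b$. The resulting change in $b$ is both $o(b)$ and $(1+o(1))\,b\,\partial_ib$, which proves (9).

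*Step 3: the variables transverse to $Z$.* Put
$$\Theta(u,v):=r-g(u,s),\qquad G:=\lim D_sg(u_k,s_k),\qquad \Pi:=[-G\;\;I].$$
By (8), $D_v(\Theta\circ\mathcal P^i)\to\Pi A^i$, uniformly on balls of small radius about $v_k$. The entries of $\Theta(\mathcal P(u_k,s_k,g(u_k,s_k)))$ belong to $E$. They are $O(|\zeta_k|+|\zeta_{k+1}|)$ and hence small. So (9) shows that $\Pi A$ vanishes on the graph of $G$, which is $\ker\Pi$. Thus $\Pi A=B\Pi$ for a $q\times q$ matrix $B$ with distinct positive eigenvalues.

Let $\ell$ be a row vector such that $\ell,\ell B,\dots,\ell B^{q-1}$ are independent. Such vectors are dense. Let $b\in E$ be small, and put
$$W_i:=(\ell\Theta-b)\circ\mathcal P^i,\qquad w_k:=W_0(u_k,v_k).$$
Then $W_i(u_k,v_k)=w_{k+i}$ is small, and $D_rW_i\to\ell B^i$ on balls of small radius.

By the inverse function theorem, the equations $W_i(u_k,s_k,r)=0$, $0\le i<q$, have a solution at a small distance from $r_k$. Choose a solution $\hat r_k$ nearest to $g(u_k,s_k)$, definably in $(u_k,s_k)$. Then $\hat r_k-r_k$ is small, and $R_k:=W_q(u_k,s_k,\hat r_k)$ belongs to $E$. The mean value theorem gives
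$$w_{k+i}=(\ell B^i+o(1))(r_k-\hat r_k)\quad(i<q),\qquad w_{k+q}-R_k=(\ell B^q+o(1))(r_k-\hat r_k).$$
Eliminating $r_k-\hat r_k$ yields an equation (3) whose limiting polynomial is the characteristic polynomial of $B$. By Lemma 2,

$$\ell\zeta-b\text{ has an eventual sign.}\tag{10}$$

*Step 4: conclusion.* Take $b=0$ in (10). Since $\ell$ ranges over a dense set, $\zeta_k$ is eventually nonzero and $\zeta_k/|\zeta_k|$ has a limit $\bar\zeta$. Fix an admissible $\ell$ with $\ell\bar\zeta=1$, and put $\tau_k:=\ell\zeta_k$. Then $\zeta_k=\tau_k(\bar\zeta+o(1))$.

Statement (10) also holds when $b\in E$ is not small. Indeed, each $\rho^{Z'}$ with $\dim Z'<m$ is asymptotic to an element of $E$, obtained by replacing $r_k$ with $g(u_k,s_k)$. So $|b|/\rho^{Z'}$ has a positive limit for some $Z'$, and $\tau=o(|b|)$.

Thus $\tau$ is comparable with every element of $E$. By cell decomposition, $(u_k,s_k,\tau_k)$ is tame. For $\varphi\in\mathcal L$ it follows that
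$$\frac{\varphi(u_k,v_k)}{\tau_k}=\frac{\varphi\big(u_k,s_k,g(u_k,s_k)+\tau_k\bar\zeta\big)}{\tau_k}+o(1)$$
has a limit. For $\varphi=\rho$ this limit is finite and positive. Hence $\rho$ is a gauge, a contradiction. □

*Proof of Thm. 1.* For $j=1$ the variable $u$ is absent, so $u_k$ is trivially tame. Lemmas 3 and 4 show inductively that $x(kT)$ is tame. It therefore converges to a fixed point of the Poincaré map, and $x(t)$ converges to the corresponding periodic solution. Each increment $x_i((k+1)T)-x_i(kT)$ is a definable function of $x(kT)$, so it has an eventual sign. □

The theorem can be combined with observability, so that only part of the system needs to be analytic.

**Corollary 1.** *Suppose that differences of solutions of (1) in $\Omega$ satisfy linear systems with measurable, locally bounded coefficients in $\mathbb M$. Let the variables indexed by $S\subset\{1,\dots,n\}$ form a closed subsystem satisfying Assumptions 1 and 2. If every solution in $\Omega$ is determined by the functions $x_i(\cdot)$, $i\in S\cup\{1,n\}$, then (1) entrains.*

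*Proof.* For these $i$ and each $t\ge0$, the sequence $x_i(t+kT)$ converges. For $i\in S$ this is Thm. 1. For $i=1,n$, apply Lemma 1 to $x(t+T)-x(t)$. Solutions issuing from any two limit points of $x(kT)$ thus agree in these coordinates, and so coincide. □

The case $S=\emptyset$ uses the argument of [5] and includes its main theorem.

### B. The time-invariant case

For time-invariant systems we can allow the couplings to vanish anywhere.

**Theorem 2.** *Let $\Omega\subset\mathbb R^n$ be compact, convex and semialgebraic, with nonempty interior. Let $f:\Omega\to\mathbb R^n$ be Lipschitz and semialgebraic, with $J(x)\in\mathbb M$ for almost all $x$. If a solution of $\dot x=f(x)$ stays in $\Omega$ for $t\ge0$, then the germs of $x_1,\dots,x_n$ belong to $K$. In particular, every $x_i$ is eventually monotone, the trajectory has finite length, and it converges to an equilibrium.*

**Example 2.** Let $n\ge3$ and $\alpha_i,\beta_i\ge0$, with $\alpha_1=\beta_n=0$. Thm. 2 applies to
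$$\dot x_i=\alpha_i(x_{i-1}-x_i)^3+\beta_i(x_{i+1}-x_i)^5+x_i-x_i^3$$
on $[-1,1]^n$. The Jacobian at the origin is diagonal, so the observability condition of [5] fails. □

The idea is that $x_1$ can cross a strict sub- or supersolution only finitely often. On the other hand, a bounded germ outside $K$ that is comparable with all of $K$ is crossed infinitely often by such a function. The next lemma supplies this function. Its proof uses iterated logarithmic derivatives of cuts, as in [21, Ch. 9] and [18, §16.1]. Rebuilding a function from its last logarithmic derivative is an idea of Sjödin, developed in [22].

**Lemma 5.** *Let $y$ be a bounded continuous germ such that $y-h$ is eventually positive or eventually negative for every $h\in K$. Let $P\ne0$ be a differential polynomial over $K$ of order at most $n$. Then there is a $C^n$ germ $\eta$ such that $P(\eta)$ is eventually nonzero and $\eta-y$ changes sign at arbitrarily large times.*

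*Proof of Lemma 5.* Given $a_j\in K$ and $\epsilon_j=\pm1$ for $0\le j<r$, substitute
$$Y=Y_0,\qquad Y_j=a_j+\epsilon_jw_j,\qquad w_j'=Y_{j+1}w_j.$$
This change of jet variables is birational, so

$$P(Y)=\sum_\alpha w_0^{\alpha_0}\cdots w_{r-1}^{\alpha_{r-1}}\,Q_\alpha(Y_r),\tag{11}$$

where the sum is finite and nonempty and the $Q_\alpha$ are nonzero differential polynomials. If $r=n+1$, then $Q_\alpha\in K$. Let $\mathfrak c_0$ be the cut defined by $y$.

*Step 1: $\mathfrak c_0$ is not proper.* In this case $\tilde y:=1/|y-a|$ exceeds every element of $K$, for some $a\in K$. Substituting $a\pm1/Y$ for $Y$ and clearing denominators, we see that it suffices to cross $\tilde y$.

Use (11) with $r=n+1$, $a_j=0$ and $\epsilon_j=1$. There are $N\ge2$ and $b\in K$, with $b\to\infty$, such that the lexicographically largest term eventually dominates whenever

$$w_n\ge b,\qquad w_j\ge w_{j+1}^N\quad(j<n).\tag{12}$$

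Since $(1/b)'\to0$, we can choose $t_0$ so that $b\ge N$ and $0\le Nb'\le b^2$ for $t\ge t_0$. Start from $w_n(t_0)=b(t_0)$, and let $w_n$ alternate between the modes $w_n'=w_n^2/N$ and $w_n'=b'$. Define
$$w_j(t):=w_{j+1}(t_0)^N\exp\int_{t_0}^tw_{j+1}.$$
Downward induction gives $Nw_j'\le w_j^2$ and (12).

If the first mode persisted, $w_0$ would blow up in finite time and so exceed $\tilde y$. If the second persisted, $w_0$ would belong to $K$ and so fall below $\tilde y$. Switch modes after each such event, spending at least unit time in the second mode. Then $w_0$ is the required $C^n$ function.

*Step 2: derived cuts.* From now on $\mathfrak c_0$ is proper. If $j\le n$ and $\mathfrak c_j=a_j+\epsilon_j\exp\mathfrak l_j$ is exponential, define $\mathfrak c_{j+1}$ by
$$h'<\mathfrak c_{j+1}\iff h<\mathfrak l_j.$$
This is a cut, because $\mathfrak l_j$ is invariant under adding constants and $h_1<\mathfrak l_j<h_2$ implies $h_2-h_1\to\infty$. It is proper, being invariant under adding $\pm t^{-2}$. Stop at the first $r$ for which $\mathfrak c_r$ is immediate or $r=n+1$, and form (11).

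There are nonzero $d_\alpha\in K$ and a positive, nonintegrable $\phi\in K$ such that

$$Q_\alpha\big(b^-+\theta\,(b^+-b^-)\big)\sim d_\alpha\tag{13}$$

for every sufficiently small bracket $[b^-,b^+]$ of $\mathfrak c_r$ and every $\theta(t)\in[0,1]$ with bounded $\delta$-derivatives. For $r=n+1$ this is trivial. Otherwise it follows from (K3), since $\delta h\to0$ for every bounded $h\in K$.

*Step 3: separating the terms of (11).* Let $h\in K$, $0\ne\nu\in\mathbb Z^r$ and $C>0$. We claim that the $\mathfrak l_j$ have brackets such that

$$\Big|h+\sum_j\nu_j\lambda_j\Big|\ge C\tag{14}$$

for large $t$, whenever each $\lambda_j(t)$ lies between the endpoints of its bracket.

First observe that if a proper cut is invariant under adding $\pm V$, with $0<V\in K$, then it has a bracket at distance at least $V$ from any prescribed element of $K$. Taking $V=C$ proves the claim when only one $\nu_j$ is nonzero.

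Otherwise, let $i\le r-2$ be the first index with $\nu_i\ne0$. For $j\le r-2$ put
$$\mathfrak W_j:=\epsilon_{j+1}\Big(\mathfrak l_j-\int a_{j+1}\Big),\qquad\text{so that}\qquad k<\mathfrak W_j\iff k'<\exp\mathfrak l_{j+1}\quad(k\in K).$$
This cut exceeds all constants and is invariant under multiplication by positive reals. Two consequences follow.

- If $0<V<\mathfrak W_j$, then $\mathfrak l_j$ is invariant under adding $\pm V$.
- If $\mathfrak W_j<D$, then $-1/D<\mathfrak W_j<D$, so $[\log D'-2\log D,\ \log D']$ is a bracket of $\mathfrak l_{j+1}$.

Together they show that $\mathfrak W_j<D$ implies $\mathfrak W_{j+1}<2\log D$, when the latter is defined. Thus $\mathfrak W_i<D$ gives every $\mathfrak l_j$, $j>i$, a bracket of length $2\log D$. There are now two cases.

*(a) Some $V\in K$ tending to $\infty$ lies below $\mathfrak W_i$.* Iterating $V\mapsto\exp\sqrt V$ and using (K2), we can arrange that $V<\mathfrak W_i<D:=\exp\sqrt V$. The terms with $j>i$ in (14) then vary by $O(\sqrt V)$. The observation above, applied to $\mathfrak l_i$ and $V$, gives (14).

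*(b) No such $V$ exists.* Then a positive $k\in K$ lies below $\exp\mathfrak l_{i+1}$ exactly when it is integrable. If $k$ is integrable, so is $k/(\int_t^\infty k)^{1/2}$. If it is not, neither is $k/\int k$. So for every $k_0\in K$ there are $V\in K$, with $V\to\infty$, and a bracket of $\mathfrak l_{i+1}$ at distance at least $V$ from $k_0$.

If $i+1\le r-2$, the choice $k_0=\int a_{i+2}$ gives $\mathfrak W_{i+1}>V$. This contradicts $\mathfrak W_i<e^{V/2}$. Hence $i+1=r-1$ and $\nu_{i+1}\ne0$. Now take $k_0=-(h+\nu_i\int a_{i+1})/\nu_{i+1}$ and use the bracket $[0,\sqrt V]$ of $\mathfrak W_i$. This proves (14).

*Step 4: construction of $\eta$.* Apply (14) with $\nu=\alpha-\beta$ and $h=\log|d_\alpha/d_\beta|$ to all pairs of distinct terms in (11), with $C$ large. Intersect the resulting brackets to obtain $[l_j^-,l_j^+]$. Shrink them successively, and choose $[b^-,b^+]$, so that
$$a_j+\epsilon_j\exp[l_j^-,l_j^+]\subset[(l_{j-1}^-)',(l_{j-1}^+)']\quad(0<j<r),$$
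and $[b^-,b^+]\subset[(l_{r-1}^-)',(l_{r-1}^+)']$ if $r>0$. Fix $t_0$ beyond which these inclusions hold pointwise and all the functions are $C^{n+1}$. For $\theta$ as in (13), define, for $j=r-1,\dots,0$,
$$\eta_r:=b^-+\theta(b^+-b^-),\qquad \lambda_j:=l_j^-(t_0)+\int_{t_0}^t\eta_{j+1},\qquad \eta_j:=a_j+\epsilon_je^{\lambda_j}.$$
Each $\lambda_j$ stays in its bracket. By (13) and (14), one term of (11) eventually outweighs the sum of the others. So $P(\eta_0)$ is eventually nonzero.

If $\theta$ is eventually $0$, then all $\eta_j$ belong to $K$, and $\eta_0$ lies on a side of $\mathfrak c_0$ determined by $\prod_j\epsilon_j$. If $\theta$ is eventually $1$, it lies on the opposite side. Also, $\eta_0(t)$ depends only on $\theta$ up to time $t$.

Let $\theta$ switch between $0$ and $1$ along a fixed smooth profile, over unit intervals of the time variable $\int\phi$. After each switch, hold $\theta$ constant until $\eta_0-y$ has the corresponding sign. Then $\eta:=\eta_0$ is as required. □

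*Proof of Thm. 2.* We first extend $f$. By convexity, there is $\Lambda$ such that
$$f_i(a)-f_i(b)\le\Lambda\omega_i(a-b)\quad(a,b\in\Omega),\qquad \omega_i(z):=z_{i-1}^++|z_i|+z_{i+1}^+,$$
where $z_0:=z_{n+1}:=0$. McShane's formula $\min_{b\in\Omega}\{f_i(b)+\Lambda\omega_i(a-b)\}$ extends $f_i$ to $\mathbb R^n$. The extension is Lipschitz and semialgebraic, depends only on $x_{i-1},x_i,x_{i+1}$, and is nondecreasing in $x_{i\pm1}$.

It suffices to prove that $x_1\in K$ for a bounded solution of such a chain with a given input $x_0\in K$ in its first equation. We can then regard $x_1$ as the input of a shorter chain and repeat.

Given a $C^n$ germ $\eta$, put $\xi_0:=x_0$ and $\xi_1:=\eta$. For $j=1,2,\dots$ consider
$$G_j(t,s):=f_j(\xi_{j-1}(t),\xi_j(t),s)-\dot\xi_j(t).$$
If $j<n$ and $G_j(t,\cdot)$ has a zero, let $\xi_{j+1}(t)$ be its zero of least modulus. Otherwise stop and put $m:=j$. By continuity, $G_m(t,s)$ has a sign $\epsilon\in\{-1,0,1\}$ that does not depend on $s$.

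We claim that there is a differential polynomial $P\neq0$ over $K$, of order at most $n$, with the following property. If $\eta\in K$, or if $P(\eta)$ is eventually nonzero, then the $\xi_j$ are eventually $C^1$, and $m$ and $\epsilon$ are eventually constant.

Inductively, each quantity in the construction is a fixed semialgebraic function of $(p,Y)$. Here $p$ is a tuple consisting of $x_0$ and its derivatives, and $Y$ is a jet of $\eta$. Take a $C^1$ cell decomposition adapted to this function. If $\eta\in K$, then $(p(t),Y(t))$ eventually stays in one cell.

In general, $p(t)$ eventually stays in one base cell. Over the real closed field $K$, the fibers at $p$ of those cells whose fibers are not open lie in the zero set of a nonzero polynomial in $Y$. By quantifier elimination, the same is true of the real fibers for all large $t$. If this polynomial is eventually nonzero along $Y(t)$, then by connectedness $(p(t),Y(t))$ again stays in one cell.

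On this cell the relevant sign or solvability condition is constant, and $\xi_j$ is $C^1$. By the chain rule, $\dot\xi_j$ is a semialgebraic function of the next jets. Multiplying the finitely many polynomials that occur proves the claim.

For any such $\eta$, put $z:=(x_1-\xi_1,\dots,x_m-\xi_m,\epsilon)$. Taking difference quotients of the $f_j$, one variable at a time, gives $\dot z=A(t)z$ with $A(t)\in\mathbb M$ measurable and locally bounded. The last row of $A$ is zero, and $A_{m,m+1}=|G_m(t,x_{m+1})|$, where the second argument is absent if $m=n$. By Lemma 1,

$$x_1-\eta\text{ has an eventual sign.}\tag{15}$$

Suppose that $x_1\notin K$. Applying (15) to all $\eta\in K$ shows that $y=x_1$ satisfies the hypothesis of Lemma 5. The germ $\eta$ supplied by that lemma contradicts (15). Hence $x_1\in K$.

Finally, bounded germs in $K$ are eventually monotone and convergent, and the limit of a solution is an equilibrium. □

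## IV. Conclusions

The observability condition of [5] can be dropped for analytic periodic chains whose links are strictly two-way or one-way. It can also be dropped for Lipschitz semialgebraic time-invariant chains with arbitrary nonnegative couplings. In both cases the proof shows that solutions do not oscillate, which rules out the drift in Example 1.

One case is not settled here: analytic periodic chains in which a two-way link degenerates on part of the state space. The Poincaré map of a block may then have multiple eigenvalues, so the proofs of Lemmas 3 and 4 do not apply. It would be interesting to know whether such chains always entrain.
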